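# The Price of an Unknown Gap in Dynamic Matching Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching platform must learn what companies want while the applicants' profiles keep changing. Li, Wang, Cheng and Sun showed that random exploration followed by deferred acceptance has logarithmic agent-optimal regret. Their learning length is tuned to a scaled gap $\rho$ between each company's optimal match and the applicants below it. Later work dispensed with such tuning under other gap conditions. We prove that under the original condition this is possible if and only if the applicants' preferences are acyclic in the sense of Ergin. In almost every large market, every policy is dominated by the algorithm of Li et al. with some learning length, for all small $\rho$ at once and up to a factor independent of the horizon. Without knowledge of $\rho$, the best exponent in a regret bound $\tilde O(T^\alpha/\rho^2)$ is $0$ for acyclic markets and lies in $[2/7,1/2]$ for all others. It is exactly $2/7$ for cyclic markets with three companies and exactly $1/2$ for almost all large markets.

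**Key words:** dynamic matching, contextual bandits, adaptation, regret lower bounds, acyclic priorities

## 1. Introduction

Job platforms repeatedly recommend applicants to companies. Applicants can state their preferences, but a company's preferences must be inferred from noisy scores of the applicants it receives. The platform therefore has to decide how long to experiment.

Li et al. (2022) model this as the Dynamic Matching Problem (DMP), in which scores are linear in the applicants' current profiles. Their algorithm matches at random for $h$ rounds, fits a ridge regression for each company, and then runs deferred acceptance (DA). With $h$ of order $\rho^{-2}\log T$, its regret is logarithmic.

Their gap condition is mild in two ways. It is *one-sided*: it separates a company's optimal match only from the applicants that the company likes less. It is also *scaled*: score differences are divided by the distance between profiles, so applicants may be nearly identical. The drawback is that $h$ depends on $\rho$, which a platform rarely knows.

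One would expect a data-driven stopping rule to remove this drawback. We show that in most markets no policy can remove it.

### 1.1. Major Contributions

1. **Characterization of adaptivity.** Regret $O(\rho^{-2}\log T)$ is attainable without knowing $\rho$ if and only if the applicants' preferences are acyclic (Theorems 6.1 and 6.2).

2. **Optimality of a fixed learning length.** Almost all large markets contain a six-company pattern that we call a fork. In such a market, a policy with regret at most $B$ on instances of constant gap has regret $\Omega(Te^{-O(B\rho^2)})$ on instances of gap $\rho$. This is the trade-off achieved by the algorithm of Li et al., so its whole regret curve is optimal up to a factor independent of $T$ and $\rho$ (Corollary 6.1).

3. **An intermediate rate.** In cyclic markets with three companies, underestimating the learning length costs $\tilde\Theta(\sqrt{T/\rho})$. A new algorithm attains this rate. The resulting adaptation exponents are $0$, $2/7$ and $1/2$ (Corollary 6.2).

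4. **Known gap.** We also sharpen the analysis of the original algorithm and give a matching logarithmic lower bound for all policies (Theorem 6.3).

These are worst-case statements over the class on which the guarantee of Li et al. holds uniformly, and the hard instances depend on $T$. We do not determine the exact exponent for cyclic markets that have more than three companies and no fork.

### 1.2. Related Work

**Bandits in Two-Sided Markets.** Liu et al. (2020) analyzed explore-then-commit in static markets with a known one-sided gap, and Sankararaman et al. (2021) proved logarithmic lower bounds. Kong and Li (2023) removed the knowledge of the gap, measuring it among each agent's top $N+1$ arms. Parikh et al. (2024) did so in a decentralized contextual model.

The closest work is Lin et al. (2026). They obtain regret $O(\log^2T/\Delta_{\min}^2)$ for stochastic contexts without knowing $\Delta_{\min}$, a quantile of the smallest unscaled score difference over all pairs of arms. They also prove a $\tilde\Theta(T^{2/3})$ rate under an anti-concentration condition. Their upper bound gives no uniform guarantee under the condition of Li et al., which permits arbitrarily small score differences. Their lower bound concerns a single class of instances, whereas ours compare two classes that each admit logarithmic regret. The lower bound in Li et al. concerns only their own algorithm.

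**Structure of Deferred Acceptance.** Acyclicity is due to Ergin (2002). The monotonicity properties of DA that we use are due to Kojima and Manea (2010). Our examples use a proposer who harms others without gaining anything, the "interrupter" of Kesten (2010), who also appears in the UCB counterexamples of Liu et al. and Li et al. Basu (2025) and Athanasopoulos et al. (2026) certify matchings from partial rankings, as our algorithm does.

**Bandit Exploration Strategy.** For two-armed bandits, explore-then-commit is strictly suboptimal (Garivier et al. 2016). Impossibility of adaptation is known for other parameters, such as smoothness (Locatelli and Carpentier 2018). Bounding the information collected at a third, intermediate hypothesis goes back to Hoeffding (1960). Our exchange step borrows action centering from Greenewald et al. (2017).

**Notations.** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\|z\|_A^2=z^\top Az$. A matching is written as the list of arms given to $p_1,p_2,\dots$.

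## 2. Dynamic Matching Problem

### 2.1. Environment

There are $N\ge3$ agents (companies) $p_1,\dots,p_N$ and $K>N$ arms (applicants) $a_1,\dots,a_K$. The arms have known, fixed, strict preferences $\pi$ over the agents. At time $t$, arm $a_j$ has context $x_j(t)\in\mathbb R^d$, drawn from a law $\mathcal D_j$ independently across arms and rounds. Agent $p_i$ has an unknown parameter $\theta_i$ and ranks the arms by the scores $\mu_{i,j}(t)=\theta_i^\top x_j(t)$.

For a profile $P$ of agent rankings, $\mathrm{DA}(P)$ is the outcome of agent-proposing deferred acceptance. It does not depend on the order of proposals, and it is the best stable matching for every agent (Gale and Shapley 1962). Let $\bar m_t$ be this outcome for the true rankings at time $t$.

An arm is *sub-optimal* for $p_i$ if she ranks it below $\bar m_t(i)$, and *super-optimal* if she ranks it above. The *scaled gap* of $p_i$ between $a_j$ and $a_k$ is
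$$|\mu_{i,j}(t)-\mu_{i,k}(t)|\,/\,\|x_j(t)-x_k(t)\|.$$

### 2.2. Matching Protocol

In each round the platform sees the contexts, chooses an injective map $m_t:[N]\to[K]$, and observes $y_i(t)=\mu_{i,m_t(i)}(t)+\epsilon_i(t)$ for every $i$. The agent-optimal regret is
$$R_i(T)=\sum_{t=1}^T\big(\mu_{i,\bar m_t(i)}(t)-\mu_{i,m_t(i)}(t)\big).$$
Its terms can be negative. Policies may be randomized and may know $T$.

## 3. Challenges and Resolutions

### 3.1. Pitfall: A Large Gap Cannot Be Confirmed

Consider the following preferences.
$$\begin{aligned}
&p_1: a_3>a_1>a_2 &\qquad& a_1: p_1>p_2>p_3\\
&p_2: a_1>a_2>a_3 && a_3: p_3>p_1\\
&p_3: a_1>a_3>a_2
\end{aligned}$$
The optimal matching is $(a_1,a_2,a_3)$. Suppose that $p_1$ and $p_2$ are each almost indifferent between their first two choices. Both near-ties involve a super-optimal arm, so the one-sided gap is large, and an adaptive policy must stop exploring early.

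A small change in $\theta_2$, however, makes $(a_3,a_2,a_1)$ optimal. A further small change in $\theta_1$ restores $(a_1,a_2,a_3)$. A policy that stops early on the first instance also stops early on these two, before it can tell them apart.

### 3.2. Challenge 1: Negative Regret

A policy need not identify $\bar m_t$. It may play a matching that is better for everyone, or repay the cost of exploration with super-optimal arms. To prevent repayment, we give the two agents with unknown parameters essentially their best possible scores. To rule out a common good matching, we make four agents compete for three good arms.

### 3.3. Challenge 2: Learning While Exploiting

Exploitation rounds also produce data. We place the contested arms close together, which the scaled condition allows. Matching them then reveals little, although their preferences over agents differ enough to redirect DA.

## 4. Dynamic Matching Algorithms

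### 4.1. Learning Step

In a *learning round* the platform plays a uniformly random matching. Let $\hat\theta_{i,n}$ be the ridge estimator, with penalty $1$, computed from the first $n$ learning rounds of $p_i$.

The algorithm of Li et al., denoted $\mathsf{ETC}_h$, begins with $h$ learning rounds. It then runs DA on the rankings given by $\hat\theta_{i,h}$.

Our adaptive algorithm $\mathsf{AM}_h$ uses the noise level $\sigma$ and the eigenvalue bound $\phi_0$ of Section 6.1. Put
$$\gamma=\phi_0^2/\sigma^2,\qquad M=(d+3)NK,\qquad \Lambda=\log(MKT^3),\qquad w_n=\sqrt{8\Lambda/(\gamma n)}.$$
The algorithm begins with $h\ge8\Lambda/\gamma$ learning rounds and may request more.

### 4.2. Exploitation Step

Consider a non-learning round $t$ that follows $n$ learning rounds. Say that $a_k$ is *forced below* $a_j$ for $p_i$ if
$$\hat\theta_{i,n}^\top(x_j(t)-x_k(t))>w_n\|x_j(t)-x_k(t)\|.$$
A profile is *plausible* if it respects all forced comparisons. The estimated rankings are plausible. Let $\mathcal C_t$ be the set of DA outcomes of plausible profiles. Then $\mathsf{AM}_h$ acts as follows.

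1. If $|\mathcal C_t|=1$, it plays that matching.
2. If $N=3$, $\pi$ is cyclic (Definition 5.2), and $\mathcal C_t$ consists of two matchings that differ by two agents exchanging arms, it runs the exchange step.
3. Otherwise it plays any matching and makes round $t+1$ a learning round.

### 4.3. Exchange Step

Let $a,b$ be the two arms to be allocated, and let $z=x_a(t)-x_b(t)$. A *trial* allocates them to the two agents by a fair coin. For each of these agents it records the covariate $z$, with response $2y$ if she received $a$ and $-2y$ if she received $b$.

Each pair of agents keeps the matrix $A=4I+\sum zz^\top$, summed over its past trials. Each member of the pair keeps the corresponding ridge estimate $\tilde\theta$, with penalty $4$. Put
$$\beta=2+\sigma\sqrt{8d\log(6T(1+T))},\qquad Q=6\beta^2d\log(1+T),\qquad W=\beta\|z\|_{A^{-1}}.$$
An agent's preference between $a$ and $b$ is *known* if $|\tilde\theta^\top z|>W$, and it is then read from the sign of $\tilde\theta^\top z$. The first applicable rule below is used.

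- **(E1)** If an agent's preference is known and her preferred arm ranks her above the other agent, give her that arm.
- **(E2)** If both preferences are known, give each agent her preferred arm. These arms differ, since otherwise (E1) would apply.
- **(E3)** If $W^3>Q\|z\|/T$, run a trial.
- **(E4)** If one preference is known, follow it. Otherwise allocate the two arms arbitrarily.

## 5. Connection Between Arm Preferences and Valid Rankings

**Definition 5.1 (Valid Profile).** Let $m=\mathrm{DA}(P)$. A profile $P'$ is *valid for $P$* if, for every $i$, each arm above $m(i)$ in $P'_i$ is also above $m(i)$ in $P_i$.

**Definition 5.2 (Cycle; Ergin 2002).** The preferences $\pi$ are *cyclic* if, after relabeling, $a_1$ ranks $p_1>p_2>p_3$ and $a_3$ ranks $p_3>p_1$. Otherwise they are *acyclic*.

**Lemma 5.1.** *Let $P'$ be valid for $P$, and put $m=\mathrm{DA}(P)$ and $m'=\mathrm{DA}(P')$.*

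*(a) Under $P$, every agent weakly prefers $m'$ to $m$.*

*(b) If $\pi$ is acyclic, then $m'=m$.*

*(c) If $N=3$, there is a pair of agents, independent of $P'$, such that $m'$ is either $m$ or $m$ with that pair's arms exchanged.*

Part (a) is what the proof of Lemma 5.1 in Li et al. establishes. It cannot be strengthened to equality in general, as Section 3.1 shows. The next pattern lets two valid profiles improve on $m$ in incompatible ways.

**Definition 5.3 (Fork).** The preferences $\pi$ contain a *fork* if, after relabeling, six agents and five arms satisfy
$$\begin{aligned}
&a_1: p_1>p_2>p_5>\{p_4,p_6\}, &\qquad& a_4: p_4>p_3>\{p_5,p_6\},\\
&a_2: p_2>p_6>\{p_4,p_5\}, && a_5: p_5>p_3>p_6,\\
&a_3: p_3>p_1>p_4>\{p_5,p_6\}.
\end{aligned}$$
The order within braces and the positions of unlisted agents are arbitrary.

**Remark 5.1 (Forks Are Typical).** Let $N\ge6$ and let the arms' rankings be independent and uniform. Each arm satisfies any given one of the five conditions with probability at least $1/60$. Splitting the arms into five groups shows that a fork exists with probability at least $1-5(59/60)^{\lfloor K/5\rfloor}$.

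## 6. Regret Optimality

### 6.1. Regularity Conditions

Fix $N,K,d,\pi,\sigma,\phi_0$. Let $\mathcal E(\rho)$ be the class of instances that satisfy the following conditions.

- **(A1)** The noises are i.i.d., $\sigma$-subgaussian and independent of the contexts.
- **(A2)** $\|x_j(t)\|<1$ and $\|\theta_i\|\le1$.
- **(A3)** $K^{-1}\sum_j\mathbb E[x_j(t)x_j(t)^\top]\succeq\phi_0^2I$.
- **(A4)** Almost surely there are no ties, and every agent's scaled gap between her optimal match and each sub-optimal arm exceeds $\rho$.
- **(A5)** All entries of every $\theta_i$ are positive.

These are Assumptions 6.1–6.5 of Li et al., with identically distributed noise and a Euclidean normalization. Put $\kappa=K/(K-N)$, which is at most $2$ when $K\ge2N$. Throughout we take
$$d\ge4,\qquad \sigma\ge1,\qquad \kappa d\phi_0^2\le10^{-4},\qquad 0<\rho\le\rho_0:=1/200.$$
For comparison, (A2) and (A3) already force $d\phi_0^2<1$. The worst-case regret of a policy $\mathsf A$ is
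$$\mathfrak R_T(\mathsf A,\rho)=\sup_{\mathcal E(\rho)}\ \max_i\ \mathbb E R_i(T).$$
It is nonincreasing in $\rho$.

### 6.2. Regret Upper Bounds

**Theorem 6.1.** *Let $n_\rho=\lceil32\Lambda/(\gamma\rho^2)\rceil$.*

*(a) For every $\pi$,*
$$\mathfrak R_T(\mathsf{ETC}_h,\rho)\le2h+2T\min\{1,\,Me^{-\gamma h\rho^2/8}\}.$$

*(b) If $\pi$ is acyclic, then $\mathfrak R_T(\mathsf{AM}_h,\rho)\le2h+4n_\rho+2$.*

*(c) If $N=3$, then*
$$\mathfrak R_T(\mathsf{AM}_h,\rho)\le2h+4n_\rho+4+5\sqrt{QT/\rho}\;\mathbf 1\{h<n_\rho\}.$$

When $\rho$ is known, part (a) gives regret $O\big(\sigma^2\log(MT)/(\phi_0^2\rho^2)\big)$. For acyclic $\pi$, part (b) with $h=\lceil8\Lambda/\gamma\rceil$ gives the same order without knowledge of $\rho$.

### 6.3. Regret Lower Bounds

**Theorem 6.2.** *Let $\mathsf A$ be any policy, and put $B=\mathfrak R_T(\mathsf A,\rho_0)$.*

*(a) If $\pi$ is cyclic and $T\ge\sigma^2/\rho^3$, then*
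$$\mathfrak R_T(\mathsf A,\rho)\ge10^{-5}\,\sigma\sqrt{T/\rho}\;\exp(-600\,\kappa\gamma\rho^2B).$$

*(b) If $\pi$ contains a fork, then for every $T$,*
$$\mathfrak R_T(\mathsf A,\rho)\ge10^{-5}\,T\,\exp(-600\,\kappa\gamma\rho^2B).$$

Thus regret $O(\log T)$ on $\mathcal E(\rho_0)$ forces regret $\Omega(T^{1/2-O(\rho^2)})$ on $\mathcal E(\rho)$ in every cyclic market. With a fork it forces $\Omega(T^{1-O(\rho^2)})$. In particular, in a cyclic market no policy has regret at most $f(\rho)\log T$ for all $\rho$, whatever the function $f$.

**Theorem 6.3.** *For every $\pi$ and $\rho$, and all policies $\mathsf A_T$, which may know $\rho$,*
$$\liminf_{T\to\infty}\frac{\mathfrak R_T(\mathsf A_T,\rho)}{\log T}\ge\frac{\sigma^2}{1200\,\kappa\phi_0^2\rho^2}.$$

**Corollary 6.1.** *Suppose that $\pi$ contains a fork. For every $T$ and every policy $\mathsf A$, there is a single learning length $h$ such that*
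$$\mathfrak R_T(\mathsf{ETC}_h,\rho)\le C\kappa\log(M)\,\mathfrak R_T(\mathsf A,\rho)\qquad\text{for all }\rho\in(0,\rho_0],$$
*where $C$ is an absolute constant.*

Define the *adaptation exponent* $\alpha(\pi)$ as the infimum of all $\alpha>0$ for which some policies $\mathsf A_T$, not depending on $\rho$, satisfy
$$\sup_{T,\rho}\ \rho^2\,T^{-\alpha}\,\mathfrak R_T(\mathsf A_T,\rho)<\infty.$$

**Corollary 6.2.** *The adaptation exponent is as follows.*

| Arm preferences | $\alpha(\pi)$ |
|---|---|
| acyclic | $0$ |
| cyclic | in $[2/7,\,1/2]$ |
| cyclic with $N=3$ | $2/7$ |
| containing a fork | $1/2$ |

#### 6.3.1. Proof Outline of Theorem 6.2

We build an instance $\nu^0\in\mathcal E(\rho_0)$ and two instances $\nu^\pm\in\mathcal E(\rho)$. They share their context distributions and differ only in $\theta_1$ and $\theta_2$. The guarantee $B$ limits how often $p_1$ and $p_2$ can try informative arms under $\nu^0$. This in turn limits the policy's ability to separate $\nu^+$ from $\nu^-$.

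With a fork, confusing $\nu^+$ and $\nu^-$ costs a constant per round. With only a cycle, let $\eta$ be the distance between the contested arms. Confusion costs about $T\eta\rho$, while learning from those arms costs about $\sigma^2/(\eta\rho^2)$. The two costs balance at $\sigma\sqrt{T/\rho}$.

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Athanasopoulos, A., George, A.-M., Dimitrakakis, C. (2026). Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824.
- Basu, S. (2025). Competing bandits in matching markets via super stability. arXiv:2506.15926.
- Ergin, H. (2002). Efficient resource allocation on the basis of priorities. *Econometrica* 70.
- Gale, D., Shapley, L. (1962). College admissions and the stability of marriage. *Amer. Math. Monthly* 69.
- Garivier, A., Kaufmann, E., Lattimore, T. (2016). On explore-then-commit strategies. *NeurIPS*.
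- Greenewald, K., Tewari, A., Klasnja, P., Murphy, S. (2017). Action centered contextual bandits. *NeurIPS*.
- Hoeffding, W. (1960). Lower bounds for the expected sample size and the average risk of a sequential procedure. *Ann. Math. Statist.* 31.
- Kesten, O. (2010). School choice with consent. *Quart. J. Econ.* 125.
- Kojima, F., Manea, M. (2010). Axioms for deferred acceptance. *Econometrica* 78.
- Kong, F., Li, S. (2023). Player-optimal stable regret for bandit learning in matching markets. arXiv:2307.10890.
- Li, Y., Wang, C.-H., Cheng, G., Sun, W. W. (2022). Dynamic matching bandit for two-sided online markets. arXiv:2205.03699.
- Lin, S., Mauras, S., Perchet, V., Merlis, N. (2026). Adaptive bandit algorithms for contextual matching markets. arXiv:2605.28290.
- Liu, L. T., Mania, H., Jordan, M. I. (2020). Competing bandits in matching markets. arXiv:1906.05363.
- Locatelli, A., Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. *COLT*.
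- Parikh, S., Basu, S., Ghosh, A., Sankararaman, A. (2024). Competing bandits in decentralized contextual matching markets. arXiv:2411.11794.
- Sankararaman, A., Basu, S., Sankararaman, K. A. (2021). Dominate or delete: Decentralized competing bandits in serial dictatorship. *AISTATS*.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

# Appendix

Appendix A lists the known results that we use. Appendix B proves Lemma 5.1, and Appendix C proves the upper bounds. Appendix D constructs the hard instances, Appendix E proves the lower bounds, and Appendix F proves the corollaries.

## A. Miscellaneous Lemmas

**Lemma A.1** (Ergin 2002, Theorem 1, for unit capacities). *If $\pi$ is acyclic, then $\mathrm{DA}(P)$ is Pareto efficient for the agents at every profile $P$.*

**Lemma A.2** (matrix Chernoff bound; Tropp 2015). *Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. with $\|X_l\|\le1$ and $\mathbb EX_lX_l^\top\succeq\phi_0^2I$. Then $\lambda_{\min}(\sum_l X_lX_l^\top)\ge n\phi_0^2/2$ with probability at least $1-de^{-n\phi_0^2/8}$.*

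**Lemma A.3** (Abbasi-Yadkori et al. 2011, Theorem 2 and Lemma 11). *Consider ridge regression with penalty $4$ on at most $T$ adaptively chosen covariates $z_l$ of norm at most $2$. Suppose that $\|\theta\|\le1$ and that the noise is conditionally $R$-subgaussian. Put $A_n=4I+\sum_{l\le n}z_lz_l^\top$. With probability at least $1-\delta$, for all $n$,*
$$\|\tilde\theta_n-\theta\|_{A_n}\le2+R\sqrt{d\log((1+T)/\delta)}.$$
*Moreover, $\sum_l\|z_l\|^2_{A_{l-1}^{-1}}\le2d\log(1+T)$ always holds.*

**Lemma A.4.** *If $\mathrm{KL}(\mathbb P\|\mathbb P^+)\le D$ and $\mathrm{KL}(\mathbb P\|\mathbb P^-)\le D$, then every event $E$ satisfies $\max\{\mathbb P^+(E),\mathbb P^-(E^c)\}\ge e^{-2D}/4$.*

*Proof.* By symmetry assume $\mathbb P(E)\ge1/2$. Data processing gives $D\ge\frac12\log(1/\mathbb P^+(E))-\log2$. ∎

## B. Proof of Lemma 5.1

(a) A pair that blocks $m$ under $P'$ also blocks it under $P$. So $m$ is stable under $P'$, and every agent weakly prefers $m'$ to $m$ under $P'$. By validity the same holds under $P$.

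(b) This follows from (a) and Lemma A.1.

(c) By stability, every arm that some agent prefers to her match is matched in $m$. By (a), $m'$ therefore permutes the three arms of $m$.

Run DA on $P$, one proposal at a time. The last proposal goes to an arm that has received no other proposal, since otherwise a rejected agent would propose again. Every other agent thus prefers her own match to this arm. By (a), the arm keeps its holder in $m'$. The remaining two agents either keep or exchange their arms. ∎

## C. Proof of Theorem 6.1 - Regret Upper Bounds

Whether a round is a learning round is decided before its contexts are seen. We may therefore draw in advance an i.i.d. sequence of learning rounds and, independently, contexts $x_j(t)$ to be used if round $t$ is not a learning round. All the estimators $\hat\theta_{i,n}$ are then independent of these contexts. Note also that each round costs each agent at most $2$.

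**Lemma C.1.** *For every fixed unit vector $v$ and every $u\in(0,1]$,*
$$\mathbb P\big(|v^\top(\hat\theta_{i,n}-\theta_i)|\ge u\big)\le(d+3)e^{-\gamma nu^2/8}.$$

*Proof.* Let $X$ be the design matrix, $G=X^\top X$ and $g=n\phi_0^2/2$. By (A3) and Lemma A.2, $G\succeq gI$ except with probability at most $de^{-n\phi_0^2/8}\le de^{-\gamma nu^2/8}$. We have
$$\hat\theta_{i,n}-\theta_i=(G+I)^{-1}X^\top\epsilon-(G+I)^{-1}\theta_i.$$
Condition on a design with $G\succeq gI$. Along $v$, the first term is $(\sigma/\sqrt g)$-subgaussian. The second has norm at most $1/(g+1)\le\sigma/(2\sqrt g)$. With $s=u\sqrt g/\sigma$, the conditional probability is at most
$$2e^{-(s-1/2)_+^2/2}\le2e^{1/8}e^{-s^2/4}\le3e^{-\gamma nu^2/8}.\qquad∎$$

### C.1. Part (a)

If the estimated profile in a round $t>h$ is not valid for the true one, some agent ranks a sub-optimal arm above her optimal match. By (A4), her estimation error along the normalized difference of the two contexts exceeds $\rho$. By Lemma C.1 and a union bound, this has probability at most $Me^{-\gamma h\rho^2/8}$. Otherwise no agent has positive regret, by Lemma 5.1(a). ∎

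### C.2. Part (b)

Let $\mathcal G$ be the event that
$$|(\hat\theta_{i,n}-\theta_i)^\top(x_j(t)-x_k(t))|\le w_n\|x_j(t)-x_k(t)\|$$
for all $i,j,k,t$ and $h\le n\le T$. Since $w_n\le1$, Lemma C.1 gives $\mathbb P(\mathcal G^c)\le MKT^2e^{-\Lambda}=1/T$. On $\mathcal G$ two facts hold.

- The true profile is plausible, so $\bar m_t\in\mathcal C_t$.
- If $n\ge n_\rho$, then $2w_n\le\rho$, so every sub-optimal arm is forced below the optimal match. Every plausible profile is then valid for the true one.

By the first fact, rounds in case 1 have zero regret. By the second fact and Lemma 5.1(b), case 3 never occurs once $n\ge n_\rho$. Each occurrence of case 3 triggers a learning round, so it occurs at most $n_\rho$ times. The regret on $\mathcal G$ is thus at most $2h+4n_\rho$, and $\mathcal G^c$ contributes at most $2$ to the expectation. ∎

### C.3. Part (c)

By (b) we may assume that $\pi$ is cyclic. The preceding argument, with Lemma 5.1(c), covers all rounds outside the exchange step. If $h\ge n_\rho$, then on $\mathcal G$ no matching in $\mathcal C_t$ has positive regret, by Lemma 5.1(a). It remains to bound the cost of the exchange step when $h<n_\rho$.

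In a trial, an agent's response equals $\theta^\top z+2\omega(\theta^\top\bar x+\epsilon)$, where $\omega$ is a fair sign and $\bar x$ is the midpoint of the two contexts. The second term is conditionally subgaussian with variance proxy $4+4\sigma^2\le8\sigma^2$. Apply Lemma A.3 to the six regressions with $\delta=1/(6T)$. With probability at least $1-1/T$, we have $|(\tilde\theta-\theta)^\top z|\le W$ in every exchange step. We work on this event and on $\mathcal G$, at an additional expected cost of $2$. Lemma A.3 also gives $\sum_{\text{trials}}W^2\le Q$.

*Rules (E1) and (E2).* Under (E1), the candidate not played has a blocking pair, so the candidate played is $\bar m_t$. Under (E2), both agents receive the better of their two possible arms. Neither rule causes positive regret.

*Rule (E3).* Consider a trial in which the candidate other than $\bar m_t$ is worse for one of the two agents, say $p_k$. Let $p_i$ be the other. We claim that $2W>\rho\|z\|$.

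Suppose not. By (A4), $|\theta_k^\top z|>2W$, so the preference of $p_k$ is known. If the arm $\bar m_t(k)$ ranks $p_k$ above $p_i$, then (E1) applies. Otherwise, stability implies that this arm is sub-optimal for $p_i$. By (A4) her preference is known too, so (E1) or (E2) applies. Both cases contradict the use of (E3).

Multiplying the claim by $W^3>Q\|z\|/T$ gives $\|z\|<W^2\sqrt{2T/(Q\rho)}$. Such a trial costs each agent at most $\|z\|$, and other trials cause no positive regret. All trials together therefore cost at most $\sqrt{2QT/\rho}$.

*Rule (E4).* An agent who suffers a loss $\ell>0$ has an unknown preference, so $\rho\|z\|<\ell\le2W$. Since (E3) did not apply,
$$\ell^3\le8Q\|z\|/T<8Q\ell/(\rho T).$$
Hence $\ell\le\sqrt{8Q/(\rho T)}$, and these rounds cost at most $\sqrt{8QT/\rho}$ in total. Finally, $\sqrt2+\sqrt8<5$. ∎

## D. The Hard Instances

### D.1. Construction

Take $r=3$ for a cycle and $r=6$ for a fork, labeled as in Section 5. Agents and arms with index at most $r$ are *core*. Those with index in $(r,N]$ are *fillers*, and the last $K-N$ arms are *spare*. The arms $a_1,a_2,a_3$ form the *cluster*.

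Partition $[d]$ into four nonempty blocks, with normalized indicator vectors $f_1,\dots,f_4$. Choose an orthonormal basis $e_1,\dots,e_d$ such that $e_1=\frac12\sum_lf_l$ and $e_1,\dots,e_4$ span the same space as the $f_l$. Identify $\mathbb R^3$ with the span of $e_2,e_3,e_4$. For $0<\eta\le1/6$ and $0<|s_1|,|s_2|\le1/2$, set
$$x_j=\tfrac17\Big(\tfrac{12+q_j}{5}\,e_1+\xi_j\Big),\qquad \theta_i=\tfrac16(5e_1+\vartheta_i),$$
with the following values.

| Arm | $q_j$ | $\xi_j$ |
|---|---|---|
| $a_1$ | $0$ | $(0,\eta,\eta)$ |
| $a_2$ | $0$ | $(0,\eta,0)$ |
| $a_3$ | $0$ | $(0,0,\eta)$ |
| $a_4$ (if $r=6$) | $-1$ | $(3,0,0)$ |
| $a_5$ (if $r=6$) | $-2$ | $(3,0,0)$ |
| $a_6$ (if $r=6$) | $-3$ | $(0,0,0)$ |
| filler $a_j$ | $-4-j/N$ | $(-6,0,0)$ |
| spare | $-5$ | $(0,0,0)$ |

We call $42\mu_{i,j}-12$ the *raw score*. For the contexts above it equals $q_j+\vartheta_i^\top\xi_j$.

| Agent | $\vartheta_i$ | Raw scores of $(a_1,a_2,a_3)$ |
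|---|---|---|
| $p_1$ | $(0,-s_1,1)$ | $\eta\,(1-s_1,\,-s_1,\,1)$ |
| $p_2$ | $(0,1,-s_2)$ | $\eta\,(1-s_2,\,1,\,-s_2)$ |
| $p_3$ if $r=3$; $p_5$ if $r=6$ | $(0,1,2)$ | $\eta\,(3,1,2)$ |
| $p_3$ if $r=6$ | $(1,-1,1)$ | $\eta\,(0,-1,1)$ |
| $p_4,p_6$ if $r=6$ | $(0,-1,1)$ | $\eta\,(0,-1,1)$ |
| fillers | $(-1,-1,1)$ | $\eta\,(0,-1,1)$ |

In every round, each spare arm's context receives a fresh additive perturbation. Its coordinates in the basis $(e_l)$ are independent and uniform on $[-\sqrt{3\kappa}\,\phi_0,\sqrt{3\kappa}\,\phi_0]$. The perturbation has norm below $1/42$, so spare arms have raw scores in $(-6,-4)$. All other contexts are constant, and the noise is $N(0,\sigma^2)$.

With $\delta=\min\{\rho,1/T\}$, the three instances are given by
$$\nu^0:\ (s_1,s_2)=(\delta,-\delta),\qquad \nu^\pm:\ (s_1,s_2)=(\pm7\rho,\,7\rho).$$

### D.2. Optimal Matchings

Core agents rank all core arms first, and filler agents rank all filler arms first. So DA runs separately on the two groups. The rankings of $p_1$ and $p_2$, and the outcomes on the core, are as follows.

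| | $p_1$ | $p_2$ | $\bar m$ for $r=3$ | $\bar m$ for $r=6$ |
|---|---|---|---|---|
| $\nu^0$ | $a_3>a_1>a_2$ | $a_1>a_2>a_3$ | $(a_1,a_2,a_3)$ | $(a_1,a_2,a_3,a_4,a_5,a_6)$ |
| $\nu^+$ | $a_3>a_1>a_2$ | $a_2>a_1>a_3$ | $(a_3,a_2,a_1)$ | $(a_3,a_2,a_5,a_4,a_1,a_6)$ |
| $\nu^-$ | $a_1>a_3>a_2$ | $a_2>a_1>a_3$ | $(a_1,a_2,a_3)$ | $(a_1,a_2,a_4,a_3,a_5,a_6)$ |

To verify the outcomes, first let $p_1$ and $p_2$ propose to their first choices.

**Case $r=3$.** Agent $p_3$ ranks $a_1>a_3>a_2$.

- In $\nu^0$, she is rejected by $a_1$ and displaces $p_1$ at $a_3$. Then $p_1$ displaces $p_2$ at $a_1$, and $p_2$ takes $a_2$.
- In $\nu^+$, she takes $a_1$.
- In $\nu^-$, she is rejected by $a_1$ and takes $a_3$.

The last two runs use only that $a_1$ ranks $p_1$ above $p_3$.

**Case $r=6$.** Agent $p_3$ has $a_4>a_5>a_3$ as her top three, and we let her propose to $a_4$. Agents $p_4,p_5,p_6$ rank the cluster first, followed by $a_4>a_5>a_6$. The first choice of $p_5$ is $a_1$, and that of $p_4$ and $p_6$ is $a_3$.

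- In $\nu^0$, agent $p_6$ is rejected by $a_3$ and $a_1$ and takes $a_2$. Agent $p_5$ is rejected by $a_1,\dots,a_4$ and takes $a_5$. Agent $p_4$ is rejected by the cluster and displaces $p_3$ at $a_4$. Then $p_3$ is rejected by $a_5$ and displaces $p_1$, who displaces $p_2$, who displaces $p_6$. Finally $p_6$ is rejected by $a_4$ and $a_5$ and takes $a_6$.
- In $\nu^+$, agent $p_5$ takes $a_1$. Agent $p_4$ is rejected by the cluster and displaces $p_3$, who takes $a_5$. Agent $p_6$ is rejected by $a_1,\dots,a_5$ and takes $a_6$.
- In $\nu^-$, agent $p_4$ takes $a_3$. Agent $p_5$ is rejected by $a_1,\dots,a_4$ and takes $a_5$. Agent $p_6$ is rejected by $a_1,\dots,a_5$ and takes $a_6$.

### D.3. Verification of the Regularity Conditions

**Lemma D.1.** *We have $\nu^0\in\mathcal E(\rho_0)$ and $\nu^\pm\in\mathcal E(\rho)$.*

*Proof.* Conditions (A1) and (A2) are immediate from the tables. Each spare context has second moment at least $\kappa\phi_0^2I$, and a fraction $1/\kappa$ of the arms is spare. This gives (A3). Each $\theta_i$ lies in the span of the $f_l$, and $6\theta_i^\top f_l\ge5/2-\sqrt5>0$. This gives (A5).

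The constant contexts have distinct scores for every agent, and spare scores have continuous laws. So almost surely there are no ties. For the rest of (A4), compare an agent's optimal match with another arm.

- If both are filler arms, the scaled gap is $5/6$.
- If they are neither both fillers nor both in the cluster, their raw scores differ by at least $1/2$ and their distance is below $2$. The scaled gap exceeds $1/168$.
- If both are in the cluster, their distance is at most $\sqrt2\eta/7$. With two exceptions, their raw scores differ by at least $\eta/2$, so the scaled gap is at least $1/(12\sqrt2)$.

The exceptions are $p_1$ with $\{a_1,a_3\}$ and $p_2$ with $\{a_1,a_2\}$. Their scaled gaps are $|s_1|/6$ and $|s_2|/6$. In $\nu^\pm$ these exceed $\rho$. In $\nu^0$ both exceptions compare the optimal match with a super-optimal arm, which (A4) does not constrain. ∎

In $\nu^+$ the optimal match of $p_1$ is her first choice. Hence $\mathfrak R_T(\mathsf A,\rho)\ge0$ for every $\rho\le\rho_0$.

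## E. Proofs of Theorems 6.2 and 6.3 - Regret Lower Bounds

Call a round a *deviation* unless $p_1$ receives $a_3$ and $p_2$ receives $a_2$. Let $\tau_k$ be the time of the $k$-th deviation, or $T$ if there are fewer than $k$. In particular $\tau_T=T$. Write $\mathbb P^\pm$ for the law of the history under $\nu^\pm$.

**Lemma E.1.** *Suppose that $p_1$ and $p_2$ have expected regret at most $B\ge0$ in some $\nu\in\{\nu^0,\nu^+\}$, and that $k\rho^2\eta^2\le\sigma^2$. Then every event $E$ determined by time $\tau_k$ satisfies*
$$\max\{\mathbb P^+(E),\mathbb P^-(E^c)\}\ge\tfrac1{30}\exp(-600\,\kappa\gamma\rho^2B).$$

*Proof.* In $\nu$, the raw regret of $p_1$ or $p_2$ in one round is at least $-\eta\delta\ge-1/T$. It is at least $4$ when she receives a spare arm. Let $S$ count the spare arms given to these two agents over all $T$ rounds. Then $4\,\mathbb E_\nu S-2\le84B$, so $\mathbb E_\nu S\le21B+\frac12$.

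Between any two of the three instances, $\theta_1$ changes only along $e_3$ and $\theta_2$ only along $e_4$, each by at most $3\rho$. Nothing else changes. An observation of $p_1$ or $p_2$ therefore contributes the following KL divergence:

- at most $14\kappa\gamma\rho^2$ on a spare arm;
- at most $\rho^2\eta^2/(10\sigma^2)$ on a cluster arm, and zero for the pairs $(p_1,a_3)$ and $(p_2,a_2)$;
- zero on every other arm.

Up to time $\tau_k$, at most $2k$ cluster observations contribute. By the chain rule, the divergence from $\nu$ to either of $\nu^\pm$, for the history stopped at $\tau_k$, is at most
$$14\kappa\gamma\rho^2\big(21B+\tfrac12\big)+\tfrac15\le300\,\kappa\gamma\rho^2B+1.$$
Apply Lemma A.4 and use $4e^2<30$. ∎

### E.1. Proof of Theorem 6.2(a)

Take $r=3$, $\eta=\sigma/(6\sqrt{T\rho^3})\le1/6$ and $k=\lceil T\rho\rceil$. Since $T\rho\ge1$, we have $k\le2T\rho\le T/2$ and $k\rho^2\eta^2\le\sigma^2$. Let $E$ be the event that at least $k$ deviations occur.

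In $\nu^+$, the optimal matching gives all three core agents their first choices, so their regret is nonnegative in every round. Each deviation costs one of them at least $\eta$ in raw score. Indeed, if $p_1$ or $p_2$ receives $a_1$, then $p_3$ loses at least $\eta$. Otherwise $p_1$ or $p_2$ receives neither her first choice nor $a_1$, and she loses at least $\eta$. Averaging over the three agents gives
$$\mathfrak R_T(\mathsf A,\rho)\ge\frac{T\rho\eta}{126}\,\mathbb P^+(E).$$

In $\nu^-$, the optimal match of $p_1$ is her first choice $a_1$. On $E^c$ she receives $a_3$ in at least $T/2$ rounds, losing $7\rho\eta$ in raw score each time. Hence
$$\mathfrak R_T(\mathsf A,\rho)\ge\frac{T\rho\eta}{12}\,\mathbb P^-(E^c).$$

Now $T\rho\eta=\frac16\sigma\sqrt{T/\rho}$. Lemma E.1 with $\nu=\nu^0$ gives the claim, because $6\cdot126\cdot30<10^5$. ∎

### E.2. Proof of Theorem 6.2(b)

Take $r=6$, $\eta=\min\{1/6,\ \sigma/(\rho\sqrt T)\}$ and $k=T$. Let $E$ be the event that, in at least $T/2$ rounds, one of $p_1,p_2,p_5$ receives an arm outside the cluster.

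In $\nu^+$, the optimal matching gives these three agents their first choices. Each loses at least $1$ in raw score outside the cluster. Thus $\mathfrak R_T(\mathsf A,\rho)\ge T\,\mathbb P^+(E)/252$.

In $\nu^-$, the optimal matching gives $p_4$ her first choice. On $E^c$, the agents $p_1,p_2,p_5$ fill the cluster in more than $T/2$ rounds, and in each of them $p_4$ loses at least $1$ in raw score. Thus $\mathfrak R_T(\mathsf A,\rho)\ge T\,\mathbb P^-(E^c)/84$.

Lemma E.1 with $\nu=\nu^0$ completes the proof. ∎

### E.3. Proof of Theorem 6.3

Label the agents so that $a_1$ ranks $p_1$ above $p_3$, and take $r=3$. The statements about $\nu^\pm$ in Appendix D then hold for any $\pi$. For large $T$, put $\eta=\sigma/(\rho\sqrt T)\le1/6$ and $k=T$. Write $B=\mathfrak R_T(\mathsf A_T,\rho)$, and let $E$ be the event that $p_1$ receives $a_3$ at most $T/2$ times.

In both $\nu^+$ and $\nu^-$, the optimal match of $p_1$ is her first choice, and every other arm costs her at least $7\rho\eta$ in raw score. Lemma E.1 with $\nu=\nu^+$ gives
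$$B\ge\frac{T\rho\eta}{12}\max\{\mathbb P^+(E),\mathbb P^-(E^c)\}\ge\frac{\sigma\sqrt T}{360}\,e^{-600\kappa\gamma\rho^2B}.$$
So $600\kappa\gamma\rho^2B+\log B\ge\frac12\log T-\log360$, which implies the claim. ∎

## F. Proofs of the Corollaries

Put $L=1+\log M$.

### F.1. Proof of Corollary 6.1

Let $B=\mathfrak R_T(\mathsf A,\rho_0)$. Theorem 6.2(b) at $\rho=\rho_0$ gives $B\ge10^{-5}e^{-B}$, so $B$ is bounded below by a positive absolute constant.

Take $h=\lceil4800\kappa LB\rceil$, which is $O(\kappa LB)$. If $h>T$, the algorithm only explores and Theorem 6.1(a) still holds. With $u=600\kappa\gamma\rho^2B$, we have $\gamma h\rho^2/8\ge Lu$. Checking $u\le1$ and $u\ge1$ separately gives $\min\{1,Me^{-Lu}\}\le e^{1-u}$. Therefore
$$\mathfrak R_T(\mathsf{ETC}_h,\rho)\le2h+2eTe^{-u}.$$
Finally, $B\le\mathfrak R_T(\mathsf A,\rho)$ by monotonicity, and $Te^{-u}\le10^5\,\mathfrak R_T(\mathsf A,\rho)$ by Theorem 6.2(b). ∎

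### F.2. Proof of Corollary 6.2

*Upper bounds.* The acyclic case is Theorem 6.1(b).

For any $\pi$, use $\mathsf{ETC}_h$ with $h=\lceil\sqrt T\rceil$. Since $\min\{1,Me^{-x}\}\le L/x$ for $x>0$, its regret is $O(\sqrt T/\rho^2)$.

For $N=3$, use $\mathsf{AM}_h$ with $h=\lceil32\Lambda T^{2/7}/\gamma\rceil$. The last term of Theorem 6.1(c) vanishes unless $\rho<T^{-1/7}$, and in that case $\sqrt{T/\rho}\le T^{2/7}/\rho^2$. The regret is therefore $\tilde O(T^{2/7}/\rho^2)$.

*Lower bounds.* Suppose that $\mathfrak R_T(\mathsf A_T,\rho)=O(T^\alpha/\rho^2)$ uniformly in $\rho$, for some $0<\alpha<1/2$. Put $\rho=T^{-\alpha/2}$. For large $T$ we have $\rho\le\rho_0$ and $T\ge\sigma^2/\rho^3$. The product $\rho^2\,\mathfrak R_T(\mathsf A_T,\rho_0)$ stays bounded, so the exponential factor in Theorem 6.2 is bounded away from zero.

For cyclic $\pi$, part (a) of that theorem gives $T^{1/2+\alpha/4}=O(T^{2\alpha})$, so $\alpha\ge2/7$. With a fork, part (b) gives $T=O(T^{2\alpha})$, which contradicts $\alpha<1/2$. ∎
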